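# Toward Undoing Generative Data Augmentation: Two Parameters per Real Example

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative data augmentation fits a generative model to a train set and gives the learner the unmarked union of real and synthetic examples. Existing theory bounds the error of particular learners on this union. We ask whether the union can be taken apart again, and answer the question for every regular generator as the augmentation size grows. *The real examples can be identified exactly if and only if the generator has more than two effective parameters per real example, on every union of classes.* Below this threshold, real examples can be replaced by synthetic ones without any test noticing. We then specialize to Gaussian mixtures and neural generators. For the binary Gaussian mixture with $m_S$ real examples in dimension $d$, the threshold is $3d=2m_S$, and it already appears when the augmentation size is a constant multiple of $m_S$. *Crossing it can raise the best achievable test error from zero to chance level.* For two-layer energy networks trained by gradient descent, the threshold is exactly two weights per example.

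## 1 Introduction

Generative data augmentation (GDA) enlarges a train set $S$ of $m_S$ real examples with $m_G$ samples from a model $\mathcal D_G(S)$ fitted to $S$. Zheng, Wu and Li [1] proved generalization bounds for stable learners on the augmented set $\widetilde S$. Their main obstacle is that $\widetilde S$ is not i.i.d., because a small part of it generated the rest. Their bounds suggest that GDA can hurt. However, upper bounds for given learners cannot say whether a better learner would avoid the harm.

The dependence might in fact help such a learner. The real points form a subset which, when fed to the training algorithm, reproduces the distribution of all the other points. On the other hand, they are a vanishing fraction of the data. This leads to two questions:

- *Can GDA be undone, that is, can the real points be picked out of the augmented set?*
- *When it cannot, does anything of $S$ survive apart from the fitted model?*

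Our first contribution is a general threshold (Theorem 3.1). Let $r$ be the number of independent directions in which the training data can move the fitted distribution. Informally, for a single class and $m_G\to\infty$,

$$
\begin{aligned}
r>2m_S&:\quad S\text{ can be recovered exactly from }\widetilde S,\\
r=2m_S&:\quad S\text{ can be confined to a short list, but not recovered},\\
r<2m_S&:\quad \widetilde S\text{ is indistinguishable from a purely synthetic set}.
\end{aligned}
$$

With several classes, a submodular function determines the phase of each class. The true distribution only needs to have a density, and the accuracy of the generator plays no role.

Our second contribution is to evaluate the threshold for concrete generators. For the binary Gaussian mixture model (bGMM) of [1], it is $3d=2m_S$ (Theorem 3.2), and it persists in high dimension with $m_G=O(m_S)$ (Theorem 3.3). We also give a task that one real example solves, but that no learner can solve after augmentation. For two-layer energy networks, the threshold is given by the number of weights (Theorem 3.4).

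## 2 Preliminaries

### 2.1 Notations

Let $\mathcal X\subseteq\mathbb R^d$ be open, let $\mathcal Y$ be finite, and let $\mathcal Z=\mathcal X\times\mathcal Y$. Densities on $\mathcal Z$, and the space $L^2$, refer to Lebesgue measure times counting measure. We write $[m]=\{1,\dots,m\}$ and $S_B=\{z_i:i\in B\}$. Total variation distance is $d_{\rm TV}$, and applied to random objects it means the distance between their laws.

### 2.2 Generative data augmentation

We condition on the real labels $y_1,\dots,y_{m_S}$. The inputs $s=(x_1,\dots,x_{m_S})$ are independent, with the class-conditional densities $p(\cdot\mid y_i)$ of the true distribution $\mathcal D$. A *class* is an index set $\{i:y_i=y\}$, of size $m_y\ge1$.

The fitted distribution $\mathcal D_G(S)$ has density $g_s$ on $\mathcal Z$. As in [1], any training randomness is held fixed. Given $S$, the set $S_G$ consists of $m_G$ i.i.d. draws from $g_s$. The augmented set is the *unordered* set $\widetilde S=S\cup S_G$, of size $m_T=m_S+m_G$.

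An *observer* is a possibly randomized function of $\widetilde S$ that knows the training algorithm and the class sizes. In particular, every learner that receives $\widetilde S$ is an observer. Our observers are told neither $\mathcal D$ nor the fitted model. Our impossibility results for finding real points hold even for observers who know $\mathcal D$.

### 2.3 Generalization via algorithmic stability

For a $\beta_m$-stable learner and a loss bounded by $M$, Theorem 3.1 of [1] bounds the generalization error in terms of $d_{\rm TV}(\mathcal D,\mathcal D_G(S))$, $\beta_{m_T}$ and

$$\mathcal T(m_S,m_G)=\sup_i d_{\rm TV}\big(\mathcal D_G^{m_G}(S),\mathcal D_G^{m_G}(S^i)\big).$$

Here $S^i$ is $S$ with its $i$-th point replaced. If $\beta_m\log m\to0$ and $m_G\to\infty$, only the term $M\,d_{\rm TV}(\mathcal D,\mathcal D_G(S))$ remains, so the real points enter the bound only through the model. We determine when this reflects the data itself, with no restriction on the learner.

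## 3 Main theoretical results

Section 3.1 gives the general threshold. Sections 3.2 and 3.3 apply it to the bGMM and to neural generators.

### 3.1 General recovery threshold

**Assumption 3.1 (Regularity).** There is an open set $\Omega\subseteq\mathcal X^{m_S}$ with null complement such that:

1. $\Omega$ and $s\mapsto g_s$ are invariant under permutations within classes.
2. $g_s(z)$ is positive and continuous on $\Omega\times\mathcal Z$.
3. $\Psi(s)=\sqrt{g_s}$ is a $C^1$ map from $\Omega$ to $L^2$.
4. For each $B\subseteq[m_S]$, the derivative of $\Psi$ in the variables $(x_i)_{i\in B}$ has constant rank $r(B)$ on $\Omega$.

Thus $r(B)$ is the rank of the Fisher information that one synthetic point carries about $S_B$. If this information matrix is real-analytic on a connected domain, condition 4 holds after removing a closed null set.

Define

$$\Delta(B)=r(B)-2|B|.$$

Since $r(B)$ is the dimension of a sum of subspaces indexed by $B$, the function $\Delta$ is submodular. Its minimizers are therefore closed under union and intersection. Let $B^-\subseteq B^+$ be the smallest and largest minimizers. By symmetry, both are unions of classes. We call the indices in $B^-$ *hidden*, those in $B^+\setminus B^-$ *critical*, and the others *exposed*.

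**Theorem 3.1 (Recovery threshold for GDA, proof in Appendix A.1).** *Suppose Assumption 3.1 holds. Fix $m_S$ and $\mathcal D$, and let $m_G\to\infty$.*

**(a) Exposed points.** *Some observer outputs exactly the set of exposed real points with probability tending to one.*

**(b) Hidden points.** *Let $\widetilde S^\circ$ be $\widetilde S$ with the hidden real points replaced by $|B^-|$ further draws from $\mathcal D_G(S)$. Then*

$$d_{\rm TV}(\widetilde S,\widetilde S^\circ)\to0.$$

*Moreover, if an observer lists $o(\sqrt{m_G})$ points, then with probability tending to one the list contains no hidden real point.*

**(c) Critical points.** *For any $\lambda=\lambda(m_G)\to\infty$, some observer lists at most $\lambda$ points that include all critical and exposed real points with probability tending to one. However, there is $c>0$ such that, for large $m_G$, any observer who names one point names a member of $S_{B^+}$ with probability at most $1-c$.*

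Parts (a) and (c) show that all of $S$ can be recovered exactly when $B^+=\emptyset$. This gives the following criterion.

**Corollary 3.1.** *Some observer outputs $S$ with probability tending to one if and only if $r(B)>2|B|$ for every nonempty union of classes $B$.*

*Remark.* **Origin of the factor two.** The synthetic sample locates the model to within $m_G^{-1/2}$ in each of $r$ directions. A random subset of size $m_S$ reproduces the model to this accuracy with probability about $m_G^{-r/2}$, and there are about $m_G^{m_S}$ subsets. The function $\Delta$ accounts for subsets that are only partly real.

*Remark.* **One model per class.** Suppose the classes are fitted separately and the synthetic label distribution is fixed. Then $r$ is additive over classes. A class of rank $r_y$ is exposed, critical or hidden according as $r_y$ is greater than, equal to or less than $2m_y$.

*Remark.* **Comparison with the stability of the generator.** The quantity $\mathcal T$ measures how far one real point moves the model. It tends to one on both sides of the threshold whenever the model moves at all. Recovery is governed by the number of directions in which the model moves.

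*Remark.* **Meaning of the hidden phase.** If all points are hidden, every learner, stable or not, asymptotically behaves as if the real data had been discarded. This is not a privacy guarantee, since $\mathcal D_G(S)$ may itself reveal information about $S$.

### 3.2 Theoretical results on bGMM

#### 3.2.1 Setting of bGMM

Let $\mathcal X=\mathbb R^d$, $\mathcal Y=\{-1,1\}$ and $m_+,m_-\ge2$.

**Conditional generative model.** The generator of [1] computes

$$\widehat\mu_y=\frac1{m_y}\sum_{y_i=y}x_i,\qquad \widehat\sigma_l^2=\sum_y\frac{m_y}{m_S}\,\frac{\sum_{y_i=y}(x_{il}-\widehat\mu_{yl})^2}{m_y-1}.$$

It samples $y$ uniformly and then $x\mid y\sim\mathcal N(\widehat\mu_y,\operatorname{diag}(\widehat\sigma_l^2))$. We write $\theta(S)\in\mathbb R^{3d}$ for the vector of these means and variances.

**A task that one example solves.** Let $\chi(x)=\prod_l\operatorname{sign}(x_l)$. For $b=\pm1$, let $\mathcal D_b$ be the law of $(x,b\chi(x))$ with $x\sim\mathcal N(0,I_d)$. Any real example reveals $b$, and hence a perfect classifier. With $\mathcal R$ denoting the zero-one test error, define

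$$\mathcal R^*(m_G)=\inf_{\mathcal A}\max_{b=\pm1}\mathbb E\,\mathcal R_{\mathcal D_b}(\mathcal A(\widetilde S)),$$

where the infimum is over all learners. Thus $\mathcal R^*(0)=0$.

#### 3.2.2 Theoretical results

**Theorem 3.2 (Threshold for the bGMM generator, proof in Appendix A.2).** *Let $m_+=m_-=m_S/2$. All real points are exposed if $3d>2m_S$, critical if $3d=2m_S$, and hidden if $3d<2m_S$. If in addition $d\ge2$ and $4$ divides $m_S$, then*

$$
\begin{aligned}
\lim_{m_G\to\infty}\mathcal R^*(m_G)&=0 &&\text{if }3d>2m_S,\\
\liminf_{m_G\to\infty}\mathcal R^*(m_G)&\ge\tfrac12-\tfrac12(m_S/2)^{3-d/2}&&\text{if }3d<2m_S.
\end{aligned}
$$

*Remark.* **More real data can hurt every learner.** Take $d=50$. With $72$ real examples, the optimal error after augmentation tends to $0$. With $76$, its limit inferior is within $38^{-22}$ of $1/2$. This harm cannot be repaired by changing the learner.

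*Remark.* **Minorities are exposed first.** The proof shows that $\Delta$ takes the values $0$, $2d-2m_+$, $2d-2m_-$ and $3d-2m_S$ on the four unions of classes. Hence if $2m_-<d<m_+$, the minority class is exposed while the majority class is hidden.

The next theorem lets $d$ and $m_S$ grow together. It shows that a constant augmentation ratio is enough to produce the transition.

**Theorem 3.3 (Linear augmentation size, proof in Appendix A.3).** *Let the real data satisfy $x\mid y\sim\mathcal N(y\mu,\sigma^2I_d)$, with $\sigma$ known and $m_+=m_-$. Put $\gamma=m_G/m_S$. For all $\eta,\delta\in(0,1)$ there is $\kappa=\kappa(\eta,\delta)$ such that the following hold whenever $m_S\ge\kappa$ and $\gamma\ge\kappa$.*

**(a)** *If $3d\ge(2+\eta)m_S$, some observer outputs $m_S$ points of $\widetilde S$ of which at most $\kappa m_S/\gamma$ are synthetic, with probability at least $1-\delta$.*

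**(b)** *If $3d\le(2-\eta)m_S$, every observer who outputs $m_S$ points finds at most $\delta m_S$ real points in expectation.*

*Remark.* **Selection of augmentation size.** Above the threshold, dilution does not conceal the real data. The error bound in (a) decreases with $m_G$, and recovery is exact once $m_G>\kappa m_S^2$.

### 3.3 Implications on deep generative models

#### 3.3.1 Learning setup

**Distribution setting.** Let $\mathcal X=(0,1)^d$, with arbitrary class-conditional densities.

**Neural generator.** Each class has its own energy-based model $q_w(x)=e^{f_w(x)}/Z(w)$ on $\mathcal X$, where

$$f_w(x)=\sum_{j=1}^Wc_j\tanh(a_j^\top x+b_j).$$

This network has $P=W(d+2)$ weights. Synthetic labels follow a fixed positive distribution.

**Training algorithm.** All weights are trained by $T\ge1$ steps of gradient descent on the average negative log-likelihood of the class, from initialization $w_0$ and with step size $\alpha>0$.

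#### 3.3.2 Theoretical results

**Theorem 3.4 (Two weights per example, proof in Appendix A.4).** *Let $d\ge4$. For every $W$ and $T$, and for Lebesgue-almost every $(w_0,\alpha)$, class $y$ is exposed if $P>2m_y$, critical if $P=2m_y$, and hidden if $P<2m_y$.*

*Remark.* **No overfitting is needed.** One gradient step suffices for exposure, and the step size can be arbitrarily small.

*Remark.* **Diffusion models.** A diffusion model with the exact empirical score, stopped at a positive noise level, samples each class from $m_y^{-1}\sum_{y_i=y}\mathcal N(\rho x_i,h^2I_d)$ for some $\rho,h>0$. At distinct centers, the derivatives of this density in the coordinates of the $x_i$ are linearly independent, as their Fourier transforms show. Thus $r(B)=d|B|$. The real points are exposed for $d\ge3$, critical for $d=2$ and hidden for $d=1$, at every noise level.

One half of the count requires no regularity of the training algorithm. It covers, for example, energy models given by ReLU networks of any depth.

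**Proposition 3.1 (Arbitrary training, proof in Appendix A.5).** *Let $g_w(z)$, $w\in\mathbb R^P$, be positive densities that are jointly continuous, with $w\mapsto\sqrt{g_w}\in L^2$ locally Lipschitz. Let the weights be any measurable, possibly randomized, function of $S$. Fix $m_S$ and $j>P/2$. The probability that $j$ distinct points named by an observer are all real tends to zero as $m_G\to\infty$.*

## 4 Related work

**Theory of augmentation.** The bound of [1] was recently applied to deep networks by Kua and Song [2]. Dale, Rodu and Baiocchi [3] show that augmenting one's own data adds no information for inference. We determine when it removes information. Axelrod et al. [4] ask whether an enlarged set can pass as an i.i.d. sample from the *true* distribution. For Gaussians they show that doing so while keeping the original points needs order $d/\log d$ of them. Our reference law is the purely synthetic one, and the generator may be arbitrarily inaccurate.

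**Separating real from synthetic data.** The closest work is that of Ganev et al. [5], who identify the real minority records in a SMOTE-augmented set. Their proof uses the exact collinearities that SMOTE creates. Generators with positive densities leave no such exact relations, and we know of no earlier threshold or converse for them. Zhao et al. [6] study the separation of training images from generated images empirically. Tracing attacks [7] test whether a given record contributed to released statistics. The privacy blanket of [8] hides a record among random messages whose law does not depend on it, whereas our background is generated from the points to be hidden.

**Planted models.** All-or-nothing transitions are known for sparse regression [9] and planted subgraphs [10], and the counting behind Theorem 3.3 parallels [9]. Recovery in layers, as in our unbalanced example, also occurs for planted subgraphs [11]. We borrow the second-moment method and the planting trick [12], in the Bayesian form used in [10, 11]. In planted subgraphs the background is independent of the planted object. We reduce to that situation by quantizing the fitted model, and then compute the overlap exponents from Fisher ranks.

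## 5 Conclusion

For regular generators and large augmentation size, GDA is reversible exactly when the generator has more than two effective parameters per real example on every union of classes. Hidden real points are asymptotically worth no more than synthetic ones, to any learner. The threshold can be computed for Gaussian mixtures, two-layer energy networks and idealized diffusion models.

**Broader impacts and limitations.** Removing the real/synthetic flags either fails to conceal the real records or discards what the generator did not learn from them, apart from the critical case. Our observers use exhaustive search and know the training algorithm, its seed and the class sizes. Only Theorem 3.3 is non-asymptotic, and we report no experiments. Generators with vanishing or discontinuous densities, including the GAN analyzed in [1], are not covered.

## References

[1] C. Zheng, G. Wu, C. Li. Toward understanding generative data augmentation. arXiv:2305.17476, 2023.

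[2] D. Kua, Y. Song. Generative data augmentation without external data: An empirical and theoretical study on deep networks. arXiv:2611.21467, 2026.

[3] R. Dale, J. Rodu, M. Baiocchi. Synthetic data, information, and prior knowledge. arXiv:2603.18345, 2026.

[4] B. Axelrod, S. Garg, V. Sharan, G. Valiant. Sample amplification: Increasing dataset size even when learning is impossible. ICML, 2020.

[5] G. Ganev et al. SMOTE and mirrors: Exposing privacy leakage from synthetic minority oversampling. ICLR, 2026.

[6] B. Zhao, M. Meintz, J. Xu, F. Boenisch, A. Dziedzic. MGI: Member vs generated inference. arXiv:2606.23872, 2026.

[7] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS, 2015.

[8] B. Balle, J. Bell, A. Gascón, K. Nissim. The privacy blanket of the shuffle model. CRYPTO, 2019.

[9] G. Reeves, J. Xu, I. Zadik. The all-or-nothing phenomenon in sparse linear regression. COLT, 2019.

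[10] E. Mossel, J. Niles-Weed, Y. Sohn, N. Sun, I. Zadik. Sharp thresholds in inference of planted subgraphs. COLT, 2023.

[11] D. Z. Lee, F. Pernice, A. Rajaraman, I. Zadik. The fundamental limits of recovering planted subgraphs. arXiv:2503.15723, 2025.

[12] D. Achlioptas, A. Coja-Oghlan. Algorithmic barriers from phase transitions. FOCS, 2008.

## Appendix A: Proofs

Write $n=m_S$, $k=m_G$ and $N=m_T$. The positive constants $c,C$ may change from line to line and never depend on $k$. All sample points are almost surely distinct. We use the standard Hellinger bound

$$d_{\rm TV}(g^{\otimes m},\bar g^{\otimes m})\le\sqrt m\,\|\sqrt g-\sqrt{\bar g}\|_2.\tag{1}$$

### A.1 Proof of Theorem 3.1

We begin with a consequence of the constant rank argument.

**Lemma A.1 (Covering and small balls).** *Let $F(v,u)$ be a $C^1$ map from an open subset of a Euclidean space to a Hilbert space, and suppose $\partial_vF$ has constant rank $r$. Let $K$ be a compact subset of the domain, with sections $K_u=\{v:(v,u)\in K\}$. Uniformly in $u$ and $\epsilon\in(0,1]$:*

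*(i) $K_u$ splits into at most $C\epsilon^{-r}$ Borel cells, each with image of diameter at most $\epsilon$ under $F(\cdot,u)$.*

*(ii) For every $a$, $\operatorname{Leb}\{v\in K_u:\|F(v,u)-a\|\le\epsilon\}\le C\epsilon^r$.*

*Proof.* Near a given point, choose $r$ coordinates $v'$ of $v=(v',v'')$ and a bounded linear map $\Lambda$ into $\mathbb R^r$ such that $\partial_{v'}\Lambda F$ is invertible. By the inverse function theorem, $(t,v'',u)$ with $t=\Lambda F$ are local coordinates. Restrict them to a small box on which the derivatives of $F$, of the chart and of its inverse are bounded.

In these coordinates $\Lambda\partial_tF=I$, so $\Lambda$ is injective on the $r$-dimensional range of $\partial_vF$. Since $\Lambda\partial_{v''}F=0$, it follows that $\partial_{v''}F=0$. For fixed $u$, the map $F$ is therefore a bi-Lipschitz function of $t$ alone, uniformly in $u$. This gives both claims in the chart, and finitely many charts cover $K$. ∎

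#### Recovery: part (a) and the first half of (c)

Let $K_1\subseteq K_2\subseteq\cdots$ be compact sets that exhaust $\Omega$ and are invariant under permutations within classes. Fix $\ell$ and put $K=K_\ell$. Constants in this part depend on $\ell$ but not on $\mathcal D$.

**Choosing moments.** For a bounded measurable vector-valued function $\phi$, put $\Theta(s)=\int\phi g_s$. This map is $C^1$, with

$$D\Theta(s)\xi=2\int\phi\,\Psi(s)\,D\Psi(s)\xi.$$

Hence $\ker D\Psi\subseteq\ker D\Theta$. Because $\Psi(s)>0$, the functionals $f\mapsto\int\phi\Psi(s)f$ separate the points of $L^2$. At any given $s$, finitely many of them therefore give $D\Theta$ the rank $r([n])$, and this persists in a neighborhood.

By compactness, a single finite-dimensional $\phi$ with $\|\phi\|\le1$ makes the two kernels equal near $K$. There the derivative of $\Theta$ in the variables $s_B$ has rank $r(B)$, for every $B$.

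**The observer.** Let $\widehat\Theta$ be the average of $\phi$ over $\widetilde S$. Then

$$\mathbb E\|\widehat\Theta-\Theta(s)\|\le\frac{\sqrt k+2n}{N}\le\frac{2n+1}{\sqrt N}.$$

Set $\epsilon=\ell(2n+1)/\sqrt N$. A *candidate* is a tuple of distinct points of $\widetilde S$, with labels $y_1,\dots,y_n$, whose inputs $t$ satisfy $t\in K$ and $\|\Theta(t)-\widehat\Theta\|\le\epsilon$. For $B\in\{B^-,B^+\}$, the observer lists every point that occurs in some candidate at a position outside $B$.

Let $\mathcal E$ be the event that $s\in K$, $\max_ip(x_i\mid y_i)\le\ell$ and $\|\widehat\Theta-\Theta(s)\|\le\epsilon$. Its probability tends to one as $\ell\to\infty$, uniformly in $k$. On $\mathcal E$ the list contains $S_{B^c}$. It contains no other real point, because $B$ is a union of classes.

**Counting mistakes.** Permute a candidate within classes so that each real point in it sits at its own index. Let $J\subseteq B^c$ be the set of positions outside $B$ that hold synthetic points, and let $R=B^c\setminus J$. On $\mathcal E$, every listed synthetic point belongs to a synthetic tuple $w_J$, with $J\ne\emptyset$, such that

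$$\exists\,t\in K:\qquad t_J=w_J,\quad t_R=s_R,\quad\|\Theta(t)-\Theta(s)\|\le2\epsilon.\tag{2}$$

Fix $(w_J,s_R)$. By Lemma A.1(i), the possible values of $\Theta(t)$ lie in $C\epsilon^{-r(B)}$ balls of radius $\epsilon$. By Lemma A.1(ii), the values of $s_{B\cup J}$ for which $s\in K$ and (2) holds have measure at most $C\epsilon^{r(B\cup J)-r(B)}$.

The pair $(w_J,s_R)$ ranges over a bounded set. Under the first two conditions of $\mathcal E$, the joint density of $(s,w_J)$ is bounded there. The expected number of tuples satisfying (2) on $\mathcal E$ is thus at most

$$Ck^{|J|}\epsilon^{r(B\cup J)-r(B)}\le Ck^{-(\Delta(B\cup J)-\Delta(B))/2}.$$

For $B=B^+$, maximality makes this at most $Ck^{-1/2}$. For $B=B^-$, it is at most $C$. Sum over $J$ and apply Markov's inequality, truncating the list to $\lambda$ points in the second case. Letting $\ell\to\infty$ slowly enough proves both claims.

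#### Hiding: part (b)

Let $B=B^-$, which we may assume nonempty. Every nonempty $J\subseteq B$ satisfies $\Delta(B\setminus J)\ge\Delta(B)+1$, that is,

$$r(B)-r(B\setminus J)\le2|J|-1.\tag{3}$$

Fix $\delta\in(0,1)$. Choose a compact $K\subseteq\Omega$ of probability at least $1-\delta$ on which all $p(x_i\mid y_i)$ are bounded. Condition on $u=s_{B^c}$, and tell the observer which points these are. There remain $m=k+|B|$ points. All estimates below are uniform in $u$.

**Removing the dependence.** Put $\epsilon=\delta/\sqrt m$. Lemma A.1(i), applied to $\Psi$, splits $K_u$ into at most $C_0\epsilon^{-r(B)}$ cells. The cells of probability below $\delta\epsilon^{r(B)}/C_0$ have total probability at most $\delta$. Condition on $s_B$ lying in any other cell, and let $g$ be the model at a fixed point of that cell.

By (1), drawing all synthetic points from $g$ instead of $g_s$ changes each experiment by at most $\delta$ in total variation. After this change, the synthetic points are independent of $S_B$. In the comparison experiment $\widetilde S^\circ$, the remaining points have law $Q=g^{\otimes m}$.

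For $J\subseteq B$, let $h_J$ be the conditional density of $S_J$ with respect to $g^{\otimes|J|}$, with $h_\emptyset=1$. The density $g$ is uniformly bounded below at the points that occur in $K$. Integrating out $s_{B\setminus J}$ by Lemma A.1(ii), and using (3), gives

$$\sup h_J\le C\epsilon^{r(B\setminus J)-r(B)}\le Cm^{|J|-1/2}\qquad(J\neq\emptyset).\tag{4}$$

**Second moment.** List the $m$ points in random order as $X$. The positions of the real points form a uniform injection $\iota:B\to[m]$. Given $\iota$, the density of $X$ with respect to $Q$ is $h_B(X_\iota)$. The likelihood ratio of $X$ is therefore $L=\mathbb E_\iota h_B(X_\iota)$.

For two injections, put $J=\{i:\iota(i)\in\iota'(B)\}$. Integrating out the points used only by $\iota$ yields

$$\mathbb E_Q[h_B(X_\iota)h_B(X_{\iota'})]=\mathbb E_Q[h_J(X_{\iota|J})h_B(X_{\iota'})]\le\sup h_J.$$

For independent uniform injections, a given $J$ has probability at most $Cm^{-|J|}$. By (4), $\mathbb E_QL^2\le1+Cm^{-1/2}$. Collecting the errors,

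$$d_{\rm TV}(\widetilde S,\widetilde S^\circ)\le4\delta+Cm^{-1/4}.$$

**Lists.** Fix $i\in B$ and put $L_a=\mathbb E_\iota[h_B(X_\iota)\mid\iota(i)=a]$. Given $\iota(i)=\iota'(i)=a$, the overlap contains $i$, and a given $J\ni i$ has probability at most $Cm^{1-|J|}$. Hence $\mathbb E_QL_a^2\le C\sqrt m$. For a list $\mathcal L(X)$ of at most $\lambda$ positions, Cauchy–Schwarz gives

$$\mathbb P(\iota(i)\in\mathcal L)=\frac1m\,\mathbb E_Q\sum_{a\in\mathcal L}L_a\le C\sqrt\lambda\,m^{-1/4}.$$

Sum over $i\in B$. Letting $k\to\infty$ and then $\delta\to0$ proves (b).

#### Ambiguity: the second half of (c)

Let $B=B^+\neq\emptyset$ and $\epsilon=1/(2\sqrt k)$. Choose a compact $K\subseteq\Omega$ of positive measure on which the density of $s$ lies between two positive constants. Define

$$\mathcal I=\{(v,w,u):(v,u),(w,u)\in K,\ \|\Psi(v,u)-\Psi(w,u)\|\le\epsilon\},$$

where $v$ and $w$ are indexed by $B$. Cauchy–Schwarz over the cells of Lemma A.1(i) gives

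$$\operatorname{Leb}(\mathcal I)\ge c\epsilon^{r(B)}\int\operatorname{Leb}(K_u)^2\,du\ge c\epsilon^{r(B)}.$$

Let $Z$ count the ordered tuples $w$ of distinct synthetic points, with labels $(y_i)_{i\in B}$, such that $(s_B,w,s_{B^c})\in\mathcal I$. Let $\mathcal F$ be the event that the observer names a point outside $S_B$.

Let $e(v,w,u)$ be the probability that the observer names a point outside $v$ when shown $u$, $v$, $w$ and $k-|B|$ draws from $g_{(v,u)}$. Exchanging $v$ and $w$ changes the law of what is shown by at most $1/2$, by (1). As $v$ and $w$ are disjoint almost everywhere, $e(v,w,u)+e(w,v,u)\ge1/2$ almost everywhere on $\mathcal I$. The set $\mathcal I$ is symmetric and the relevant densities are bounded below, so

$$\mathbb E[Z\mathbf 1_{\mathcal F}]\ge ck^{|B|}\int_{\mathcal I}e\ge ck^{-\Delta(B)/2}.$$

Lemma A.1(ii) gives $\mathbb EZ\le Ck^{-\Delta(B)/2}$. Now condition on $s$ and on one counted tuple. A second tuple uses new points at some set $J$ of positions, and reuses points of the first tuple elsewhere, in boundedly many ways. By Lemma A.1(ii), the expected number of counted tuples of this form is at most

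$$Ck^{|J|}\epsilon^{r(J)}\le Ck^{-\Delta(J)/2}\le Ck^{-\Delta(B)/2}.$$

Thus $\mathbb EZ^2\le Ck^{-\Delta(B)}$, and $\mathbb P(\mathcal F)\ge(\mathbb E[Z\mathbf 1_{\mathcal F}])^2/\mathbb EZ^2\ge c$. ∎

### A.2 Proof of Theorem 3.2

**Ranks.** Let $\Omega$ be the set on which the values within each class and coordinate are distinct. The Gaussian family is smooth and has nonsingular Fisher information in $\theta$. So $r(B)$ is the rank of the derivative of $\theta$ in $s_B$.

The coordinates decouple. In coordinate $l$, the derivative of $(\widehat\mu_{+,l},\widehat\mu_{-,l},\widehat\sigma_l^2)$ in $x_{il}$ is

$$\left(\frac{\mathbf 1[y_i=1]}{m_+},\ \frac{\mathbf 1[y_i=-1]}{m_-},\ \frac{2m_{y_i}(x_{il}-\widehat\mu_{y_il})}{n(m_{y_i}-1)}\right).$$

Two points of one class span that class's mean direction and the variance direction. Two points of different classes give independent vectors. Hence, throughout $\Omega$,

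$$r(B)=d\min\{|B|,\ 1+\text{number of classes meeting }B\}.$$

So Assumption 3.1 holds, and $\Delta$ takes the values $0$, $2d-2m_\pm$ and $3d-2n$ on the unions of classes. In the balanced case, $2d-n>\frac12(3d-2n)\ge\min(0,3d-2n)$, so a single class is never a minimizer. This gives the three phases. If $3d>2n$, the observer of Theorem 3.1(a), which does not depend on $b$, recovers $S$ and hence $b$.

**The lower bound.** Let $3d<2n$, and let $h=n/2$ be even. Any classifier has errors summing to one under $\mathcal D_1$ and $\mathcal D_{-1}$. Therefore $\mathcal R^*\ge\frac12(1-t)$, where $t$ is the total variation distance between the two laws of $\widetilde S$. By Theorem 3.1(b) and data processing, $\limsup t$ is at most the distance between the two laws of $\theta(S)$.

Let $\mathbb E_0$ refer to independent standard Gaussian inputs. Relative to this law, $s$ has density $\prod_i(1+by_i\chi(x_i))$ under $\mathcal D_b$. Put $\chi_J=\prod_{i\in J}\chi(x_i)$. Expanding the product bounds the distance between the laws of $\theta$ by

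$$\sum_{|J|\text{ odd}}\|\mathbb E_0[\chi_J\mid\theta]\|_2.$$

If $J$ has $j_\pm$ points in the two classes, its orbit under permutations within classes has size $O_J=\binom h{j_+}\binom h{j_-}$. In one coordinate $l$, the functions $\prod_{i\in J'}\operatorname{sign}(x_{il})$, for $J'$ in this orbit, are orthonormal. They have the same conditional expectation given $\theta$, which therefore has norm at most $O_J^{-1/2}$. Independence of the coordinates gives $\|\mathbb E_0[\chi_J\mid\theta]\|_2\le O_J^{-d/2}$.

When $|J|$ is odd, one of $j_\pm$ is odd, so $O_J\ge h$. There are $h(h/2+1)\le h^2$ such orbits, and each contributes at most $O_J^{1-d/2}\le h^{1-d/2}$. The sum is at most $h^{3-d/2}$. ∎

### A.3 Proof of Theorem 3.3

Rescale so that $\sigma=1$. In part (a), the observer keeps only the first $\min(d,n)$ coordinates, which preserves the model and the hypothesis. So assume $d\le n$ in both parts. Here $C$ depends only on $\eta$ and $\delta$, and $\kappa$ is chosen last. We repeatedly use $(n/j)^j\le e^n$. A set is *balanced* if it has $n/2$ points of each label.

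**Step 1: estimating the model.** Let $V$ be the event that all $\widehat\sigma_l^2$ lie in $[1/2,2]$. Since $(n-2)\widehat\sigma_l^2\sim\chi^2_{n-2}$, we have $\mathbb P(V^c)\le2ne^{-cn}$.

Let $\widetilde\theta$ consist of the class means and pooled variances of $\widetilde S$, the latter normalized by $N-2$. Let $k_y$ be the synthetic class counts and $N_y=k_y+n/2$. Both $k_y$ are at least $k/4$, except with probability $2e^{-k/8}$. Given $S$ and these counts,

$$\widetilde\mu_{yl}-\widehat\mu_{yl}\sim\mathcal N(0,k_y\widehat\sigma_l^2/N_y^2),$$

$$(N-2)(\widetilde\sigma_l^2-\widehat\sigma_l^2)=\widehat\sigma_l^2(\chi^2_k-k)-\sum_yN_y(\widetilde\mu_{yl}-\widehat\mu_{yl})^2.$$

On the events above, the conditional mean of $\|\widetilde\theta-\theta(S)\|^2$ is at most $Cd/k\le C/\gamma$. By Markov's inequality, with probability at least $1-\delta/2$,

$$V\text{ holds and }\|\widetilde\theta-\theta(S)\|\le R:=C/\sqrt\gamma.\tag{5}$$

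**Step 2: counting matches.** For $j=(j_+,j_-)$, let $Z_j$ count the balanced sets $U\subseteq\widetilde S$ that have $j_y$ synthetic points of label $y$ and satisfy $\|\theta(U)-\theta(S)\|\le2R$. Put $\tau_y=\max(1,j_y\gamma/n)\le\gamma$. We claim that, on $V$,

$$\mathbb E[Z_j\mid S]\le C^n\prod_y\tau_y^{\,j_y-ad},\qquad a=\begin{cases}3/4&\text{if }\max_yj_y\ge3,\\1/2&\text{otherwise.}\end{cases}\tag{6}$$

Since $k/j_y\le\tau_y(n/j_y)^2$ for $j_y\ge1$, the number of index choices for $U$ is at most

$$2^n\prod_y\binom k{j_y}\le C^n\prod_y\tau_y^{j_y}.$$

Fix one choice, and condition on its synthetic labels being the required ones. A ball of radius $2R$ in $\mathbb R^d$ has volume at most $(Cn/(dk))^{d/2}\le C^nk^{-d/2}$. The two class means of $U$ are independent. If $j_y\ge1$, the mean of class $y$ has density at most $(Cn/\sqrt{j_y})^d$. For every $j_y$, it therefore lies within $2R$ of $\widehat\mu_y$ with probability at most $C^n\tau_y^{-d/2}$. This proves (6) with $a=1/2$.

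Suppose next that the larger count $j_y$ is at least $3$. Condition on both class means and on the points of the other class. The pooled variances of $U$ are then constants plus independent variables $\widehat\sigma_l^2\chi^2_{j_y-1}/(n-2)$. The density of $\chi^2_\nu$ is at most $C/\sqrt\nu$ for $\nu\ge2$, so their joint density is at most $(Cn/\sqrt{j_y})^d$. This gives a further factor $C^n\tau_y^{-d/2}\le C^n(\tau_+\tau_-)^{-d/4}$, and proves (6).

**Step 3: proof of (a).** The observer outputs a balanced $U$ minimizing $\|\theta(U)-\widetilde\theta\|$. Under (5), this set is counted by some $Z_j$. For $n\ge24$, every exponent in (6) is at most $-\eta n/4$. If $j_++j_->\kappa n/\gamma$, then some $\tau_y\ge\kappa/2$. The failure probability is thus at most

$$\delta/2+n^2C^n(\kappa/2)^{-\eta n/4},$$

which is at most $\delta$ for large $\kappa$.

**Step 4: a likelihood bound.** List $\widetilde S$ in random order as $X$, and let $A\subseteq[N]$ be the set of real positions. Let $f_A$ be the density of $X$ given $A$, and let $\bar f$ be its unconditional density. Write $g_\vartheta$ for the Gaussian model with parameter $\vartheta$. We construct a fixed probability density $q$ such that, with probability at least $1-\delta$,

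$$f_A(X)\le C^n\gamma^{3d/2}q(X).\tag{7}$$

Let $\theta^*$ be the true parameter. Then $\mathbb E\|\theta(S)-\theta^*\|^2\le Cd/n\le C$. Let $\mathcal G$ be the set of points of $k^{-1/2}\mathbb Z^{3d}$ that lie within a large constant distance of $\theta^*$ and have variances in $[1/4,4]$. With probability at least $1-\delta/2$, the event $V$ holds and the grid point $\vartheta$ nearest to $\theta(S)$ belongs to $\mathcal G$. Comparing volumes,

$$|\mathcal G|\le(Ck/d)^{3d/2}\le C^n\gamma^{3d/2}.$$

Let $q$ be the uniform mixture of the $N$-fold product models indexed by $\mathcal G$. We have

$$\log\frac{f_A(X)}{g_\vartheta^{\otimes N}(X)}\le n\log2+\sum_{(x,y)\in S}\log\frac{p(x\mid y)}{g_\vartheta(x\mid y)}+\sum_{z\in S_G}\log\frac{g_{\theta(S)}(z)}{g_\vartheta(z)}.$$

For variances in $[1/4,4]$, the KL divergence between two models is at most $C$ times their squared parameter distance.

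The first sum can only increase if $p$ is replaced by the maximum likelihood fit $\theta^{\rm ML}$, which is $\theta(S)$ with variances multiplied by $1-2/n$. The sum then equals $n\,d_{\rm KL}(g_{\theta^{\rm ML}}\|g_\vartheta)\le Cn(d/n^2+d/k)\le Cn$.

Given $S$, the second sum is a log-likelihood ratio with mean $k\,d_{\rm KL}(g_{\theta(S)}\|g_\vartheta)\le Cd$. Its negative part has mean at most one. By Markov's inequality it is at most $Cn$, except with probability $\delta/2$. This proves (7).

**Step 5: proof of (b).** Call a balanced set of positions *plausible* if (5) and (7) hold when its points are regarded as the real ones. The set $A$ is plausible with probability at least $1-2\delta$. Draw $A'$ from the posterior of $A$, conditionally independently given $X$. Since $(A',X)$ has the same law as $(A,X)$, the same holds for $A'$.

Also, $\mathbb P(\bar f(X)<\delta q(X))\le\delta$. Outside this event, (7) and $\binom Nn\ge\gamma^n$ show that every plausible set has posterior probability at most $C^n\gamma^{3d/2-n}$. Two plausible sets have parameters within $2R$ of each other. Hence

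$$\mathbb P(|A\cap A'|\ge\delta n)\le5\delta+\sum_{j_++j_-\le(1-\delta)n}C^n\gamma^{3d/2-n}\,\mathbb E[Z_j\mathbf 1_V].$$

By (6), a term with $\max_yj_y\le2$ is at most $C^n\gamma^{4-\eta n/2}$. Every other term is at most

$$C^n\gamma^{\sum_y(\max(j_y,\,3d/4)-n/2)}\le C^n\gamma^{-n\min(\delta/2,\,\eta/4)}.$$

The last inequality holds because both summands in the exponent are nonpositive and one class has $j_y\le(1-\delta)n/2$. There are at most $n^2$ terms, so their sum is at most $\delta$ for large $\kappa$. Thus $\mathbb E|A\cap A'|\le7\delta n$.

Finally, put $\pi_a=\mathbb P(a\in A\mid X)$, so that $\mathbb E\sum_a\pi_a^2=\mathbb E|A\cap A'|$. Every list $\mathcal L$ of $n$ positions satisfies

$$\mathbb E|\mathcal L\cap A|=\mathbb E\sum_{a\in\mathcal L}\pi_a\le\Big(n\,\mathbb E\sum_a\pi_a^2\Big)^{1/2}\le\sqrt{7\delta}\,n.$$

Replacing $\delta$ by $\delta^2/7$ completes the proof. ∎

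### A.4 Proof of Theorem 3.4

Ranks add over classes, so consider one class with $m$ points. The functions $f_w(x)$ and $\log Z(w)$ and the Fisher matrix $F(w)=\operatorname{Cov}_{q_w}(\nabla_wf_w)$ are real-analytic. Hence so are the trained weights $w_T$ and the matrix

$$\Gamma=(\partial_sw_T)^\top F(w_T)\,\partial_sw_T,$$

as functions of $(s,w_0,\alpha)$ on all of $\mathbb R^{md}\times\mathbb R^P\times\mathbb R$.

The map $\Psi$ is smooth, and $\Gamma$ is a positive multiple of the Gram matrix of $D\Psi$. For fixed $(w_0,\alpha)$, Assumption 3.1 therefore holds with $\Omega$ the set on which every principal block of $\Gamma$ has its maximal rank.

A nonzero analytic minor vanishes only on a null set. By Fubini's theorem, for almost every $(w_0,\alpha)$ the class rank $r_y$ equals the maximum rank of $\Gamma$ over all $(s,w_0,\alpha)$, including inputs outside the cube. Clearly $r_y\le P$.

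**Reduction to the initialization.** Define a linear map $J:\mathbb R^P\to\mathbb R^{md}$ by

$$J\xi=\big(\nabla_x\langle\xi,\nabla_wf_{w_0}\rangle(x_i)\big)_{i\le m}.$$

The update $w_{t+1}=w_t+\alpha\big(m^{-1}\sum_i\nabla_wf_{w_t}(x_i)-\nabla\log Z(w_t)\big)$ gives $\partial_sw_T=(\alpha T/m)J^\top+O(\alpha^2)$. Therefore

$$\alpha^{-2}\Gamma\to(T/m)^2JF(w_0)J^\top\qquad\text{as }\alpha\to0.$$

If $F(w_0)\xi=0$, then $\langle\xi,\nabla_wf_{w_0}\rangle$ is constant on the cube. By analyticity it is constant everywhere, so $J\xi=0$. Thus $F(w_0)$ is positive definite on the range of $J^\top$, and the limit has the same rank as $J$. It follows that $r_y\ge\operatorname{rank}J$ for every choice of $(s,w_0)$.

**A configuration of large rank.** Give neuron $j$ the weights $c_j=1$, $a_j=e_1$ and $b_j=-jR$. Assign it $n_j\le3$ of the data points, placed at $(jR+t)e_1$ for $t=0,\dots,n_j-1$.

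In the variable $u=x-jRe_1$, the derivatives of $f_w$ in this neuron's weights span the functions

$$\zeta\tanh u_1+(\beta+\lambda^\top u)\operatorname{sech}^2u_1,\qquad(\zeta,\beta,\lambda)\in\mathbb R^{d+2}.$$

The gradient of such a function at $u=te_1$ is

$$\operatorname{sech}^2t\,\big(\zeta+\lambda_1-2(\beta+\lambda_1t)\tanh t,\ \lambda_2,\dots,\lambda_d\big).$$

The point $t=0$ contributes $d$ independent linear forms. The points $t=1$ and $t=2$ add the forms $\beta+\lambda_1$ and $\beta+2\lambda_1$. At the points assigned to other neurons, the gradient tends to zero as $R\to\infty$. In these bases, the assigned rows of $J$ therefore converge to a block diagonal matrix, with a block of rank $d-1+n_j$ for each $n_j\ge1$.

If $m\ge3W$, take every $n_j=3$. This gives $r_y=P$.

If $m<3W$, distribute all $m$ points over $\min(W,m)$ neurons. Since $d\ge4$,

$$P\ge r_y\ge(d-1)\min(W,m)+m>2m.$$

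In both cases $r_y-2m$ has the same sign as $P-2m$, which proves the theorem. ∎

### A.5 Proof of Proposition 3.1

Fix $\delta>0$. Choose an event of probability at least $1-\delta$ on which the weights and the real inputs lie in fixed compact sets and all $p(x_i\mid y_i)$ are bounded. On this event, round the weights to a net of size at most $CN^{P/2}$, so that $\sqrt{g_w}$ moves by at most $\delta/\sqrt N$. By (1), sampling from the rounded model changes the success probability by at most $\delta$.

List the points in random order as $X$, and let $\iota:[n]\to[N]$ give the real positions. Restrict the law of $(\iota,X)$ to the chosen event and to one rounded value $w$. The ratios $p(x_i\mid y_i)/g_w(z_i)$ are uniformly bounded there. So this restricted law is at most $C$ times the law under which $\iota$ is uniform and $X\sim g_w^{\otimes N}$ is independent of $\iota$.

Under the latter law, $j$ distinct named positions are all real with probability at most $(n/N)^j$. Summing over the net bounds the success probability by $2\delta+CN^{P/2-j}$. Let $N\to\infty$ and then $\delta\to0$. ∎
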